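# A logarithmic barrier for space-time scale mixtures with nonparametric factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale mixtures are popular models for environmental extremes because one parameter selects the extremal dependence class. In the model $X(s,t)=R(t)^\delta W(s,t)^{1-\delta}$ of Dell'Oro and Gaetan, with $R$ asymptotically independent and $W$ asymptotically dependent, the class in time changes at $\delta=1/2$. This paper determines how finely that boundary can be resolved when the factors are not parametric. With $N$ independent years, a fixed number of stations and days, and uniform bounds on the tail dependence of the factors, a rank test resolves distances of order $1/\log N$. For an explicit family of factor dependence curves $\chi(u)$, no procedure has a better rate, even if the margins are known and both factors' curves are known exactly at every threshold and observed time lag. In contrast, one known non-degenerate spatial curve gives the rate $N^{-1/2}$ near the boundary. We also bound the residual tail dependence coefficient of a product of two asymptotically independent factors. The bound is sharp when their coefficients are at least $1/2$.

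## 1. Introduction

The damage caused by heavy rain or heat depends on how long it lasts. It is therefore important to know whether extremes on successive days remain dependent at arbitrarily high levels (asymptotic dependence, AD) or not (asymptotic independence, AI). Nonparametric methods for this question (Ledford and Tawn, 1996; Draisma et al., 2004; Lalancette et al., 2021) rely on the joint tail being close to a limiting form.

Huser and Wadsworth (2019) turned the spatial version of the question into inference on the weight $\delta$ of a common random factor. Engelke et al. (2019) developed the general theory of such constructions. Dell'Oro and Gaetan (2024), hereafter DG, let the common factor vary in time, so that $\delta$ can also determine the temporal class. They estimate $\delta$ from empirical tail dependence curves $\chi(u)$, assuming Gaussian or Student factors. Recently, Li et al. (2026) proposed a four-component mixture, again fitted parametrically. To our knowledge, no lower bound is available for recovering the temporal class in these models.

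The closest lower bounds are univariate. Hall and Welsh (1984) showed that the optimal rate for a tail index is polynomial when the tail approaches its limit at a polynomial speed. Ishwaran (1996) related the rates for a scale parameter in location mixtures to tail constraints on the unknown component. By analogy, one might expect a polynomial rate for $\delta$ once the curves of the two factors converge quickly, and a parametric rate once they are known.

In this paper we show that both expectations fail for pairs in time. We construct stationary models with weights $1/2+\varepsilon$ and $1/2-\varepsilon$ whose factors have the same curves at any prescribed finite set of time lags. These curves do not depend on $\varepsilon$ and are linear near $u=1$. Yet telling the models apart takes a number of years exponential in $1/\varepsilon$. The construction uses the feature introduced by DG, that both factors vary in time: a time asymmetry in each factor is invisible in its own curves, but the two asymmetries interact in the product.

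Section 2 introduces the model and the testing problem. Section 3 states the results, and Section 4 gives an example with explicit constants. Section 5 concludes. Proofs are in the appendices.

## 2. The model and the testing problem

### 2.1 Dependence measures

For a pair with continuous margins $F_1,F_2$, let

$$\chi(u)=\frac{\mathbb P\{F_1(X_1)>u,\ F_2(X_2)>u\}}{1-u},\qquad \eta=\limsup_{u\to1}\frac{\log(1-u)}{\log\{(1-u)\chi(u)\}}.$$

The pair is AI if $\chi(u)\to0$ as $u\to1$, and AD if $\liminf\chi(u)>0$. Under the condition of Ledford and Tawn (1996), $\eta$ is the usual residual tail dependence coefficient. We write $\chi_X(k;u)$ for the curve of $(X(s,t),X(s,t+k))$, and similarly for other processes.

### 2.2 Model definition

A *pair of factors* consists of independent stationary processes $R(t)$ and $W(s,t)$, $s\in\mathbb R^2$, $t\in\mathbb Z$, with standard Pareto margins. The model is

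$$X(s,t)=R(t)^\delta\,W(s,t)^{1-\delta},\qquad \delta\in[0,1].\tag{1}$$

In Model 1 of DG, $R$ is AI with $\eta_R<1$ and $W$ is AD for all pairs. Then $X$ is AI in time for $\delta\ge1/2$ and AD in time for $\delta<1/2$.

As in DG, the data are $N$ independent years, each observed at $n$ stations on $T\ge2$ consecutive days. We test

$$\delta\ge\tfrac12+\varepsilon\qquad\text{against}\qquad\delta\le\tfrac12-\varepsilon.\tag{2}$$

The *risk* of a test over a class of factors is the sum of its two worst-case error probabilities.

## 3. Limits of inference on the dependence class

### 3.1 Pairs in time

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. Fix positive weights $w_1,w_2,\dots$ with sum one. For a constant $\kappa>0$, define

$$\chi_k^*(u)=1-u+\kappa w_k\,\psi\{-\log(1-u)\}^2.$$

Thus $\chi^*_k(u)=\kappa w_k+1-u$ for all $u\ge1-e^{-4}$.

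**Theorem 1.** *There are $\kappa,c>0$, depending only on $\psi$, with the following property. For every integer $m\ge1$ and every $0<\varepsilon\le c/m$, there are pairs of factors $(R_+,W_+)$ and $(R_-,W_-)$ on one probability space such that:*

1. *$\chi_{R_\pm}(k;u)=1-u$ for all $k\ge1$ and all $u$.*
2. *$\chi_{W_\pm}(k;u)=\chi_k^*(u)$ for $1\le k\le m$ and all $u$. For every $k\ge1$, both curves tend to $\kappa w_k$.*
3. *$W_\pm$ are AD for all pairs. The series $R_\pm$ and $W_\pm(s,\cdot)$ are stationary functions of i.i.d. sequences, hence ergodic.*
4. *The processes $X_\pm=R_\pm^{1/2\pm\varepsilon}\,W_\pm^{1/2\mp\varepsilon}$ satisfy, for every $(s,t)$,*
$$\mathbb P\{X_+(s,t)\ne X_-(s,t)\}\le\exp\{-c/(m\varepsilon)\}.$$

*The fields $W_\pm$ can be taken constant in space, or varying between the cells of a Poisson–Voronoi tessellation.*

Both processes belong to Model 1, with $X_+$ AI and $X_-$ AD at every time lag. They have the same marginal distribution, so the bound also holds after the marginal transformation and censoring used by DG.

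To see the mechanism, write $\log X_+/(\frac12-\varepsilon)$ as a sum of five independent series, which can be grouped in two ways:

| Weight | Assigned to $R$ | Assigned to $W$ |
|---|---|---|
| $1/2+\varepsilon$ | $J+V+Z^\circ$ | $Z+D$ |
| $1/2-\varepsilon$ | $V+Z$ | $J+Z^\circ+D$ |

The series $J$ consists of rare independent jumps. Moving it changes the dominant factor, but makes the curves of $W$ drift downwards. The noises $Z$ and $Z^\circ$ have the same margins, but $Z$ is i.i.d. and $Z^\circ$ is not reversible in time. We give $D$ a level-dependent time asymmetry that has no effect on the curves when added to $Z$, and cancels the drift when added to $Z^\circ$. This works up to logarithmic levels of order $1/(m\varepsilon)$. Beyond them, a modification of exponentially small probability completes the construction.

A matching upper bound needs only the conditions

$$\chi_R(1;u)\le M_0(1-u)^{2\rho},\qquad\chi_W(1;u)\ge\kappa_0\qquad(0<u<1),\tag{3}$$

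for given positive constants $M_0,\rho,\kappa_0$.

**Theorem 2.** *There are $C_0=C_0(M_0,\rho,\kappa_0)$ and a test, based on one rank estimate of $\chi_X(1;u)$ with $1-u\sim N^{-1/2}$, whose risk over the class (3) tends to zero if $\varepsilon\ge C_0/\log N$.*

**Corollary 3.** *Fix $n$ and $T\ge2$. Consider the factors of Model 1 with $\chi_R(k;u)=1-u$ and $\chi_W(k;u)=\chi^*_k(u)$ for $1\le k<T$ and all $u$. As $N\to\infty$, the smallest risk for (2) over this class tends to*

$$1\quad\text{if }\ \varepsilon\le\frac{c}{2(T-1)\log N},\qquad\qquad 0\quad\text{if }\ \varepsilon\ge\frac{C_0}{\log N}.$$

*Proof.* Apply Theorem 1 with $m=T-1$. In the first case, the two samples differ with probability at most $nTN\cdot N^{-2}\to0$. For the second case, the class satisfies (3) with $M_0=1$, $\rho=1/2$ and $\kappa_0=\min(e^{-4},\kappa w_1)$. ∎

Exact knowledge of these curves thus gives the same rate as the bounds (3) alone. DG point out that their summary statistics need not be optimal. For the present problem, one such summary is rate optimal if its threshold increases with $N$.

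### 3.2 Pairs in space

Two sites on the same day share the value of $R$, and the conclusion changes.

**Proposition 4.** *Suppose that the curve $\chi_W$ of two observed sites on the same day is known and is not identically one. Then there are $u\in(0,1)$ and $\varepsilon_0>0$ such that $\chi_X(u)$, for this pair, is a known function of $\delta$ with derivative bounded away from zero on $|\delta-1/2|\le\varepsilon_0$. On this range of $\delta$, a rank test for (2) has risk tending to zero whenever $\varepsilon\sqrt N\to\infty$.*

One spatial curve can therefore say much more about the temporal class than all the observed temporal curves together.

### 3.3 Residual dependence

The interaction between the factors also appears when both are AI. By symmetry it is enough to consider $\delta\ge1/2$.

**Proposition 5.** *Let $1/2\le\delta<1$ and $a=(1-\delta)/\delta$. For a pair in time with $\eta_R,\eta_W\in(0,1)$,*

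$$\eta_X\le\max\left\{\eta_R,\ \frac{a(1-\eta_R\eta_W)}{1-\eta_R+a(1-\eta_W)}\right\}<1.\tag{4}$$

*For all $\eta_R,\eta_W\in[1/2,1)$, there are stationary series attaining the bound at every lag.*

For $\delta>1/2$, DG obtain $\eta_X\le\max(\eta_R,a)$, which (4) strictly improves when $a>\eta_R$. For $\delta=1/2$, their Appendix A (Case 3) states that $\eta_X=\max(\eta_R,\eta_W)$. This is false in general: $\eta_R=\eta_W=1/2$ can give $\eta_X=3/4$. Their conclusion that $X$ is AI remains correct, by (4).

## 4. A numerical example

The constants in Theorem 1 are too small for numerical use. If the curves need only be preserved up to a factor from below, a simpler construction applies to arbitrary $R$ and $W$.

**Proposition 6.** *Let $(R,W)$ be any pair of factors, $1/2<\delta<1$, $a=(1-\delta)/\delta$ and $0<p<1$. There are pairs of factors $(R_+,W)$ and $(R,W_-)$ such that*

$$\mathbb P\{R_+(t)^\delta W(s,t)^{1-\delta}\ne R(t)^{1-\delta}W_-(s,t)^\delta\}\le p,$$

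*and $\inf_u\chi_{W_-}(u)\ge p^{1-a}\inf_u\chi_W(u)$ for every pair of space-time points. At each lag with $0<\eta_R<1$, we have $\eta_{R_+}\le(2-\eta_R)/(3-2\eta_R)<1$.*

Take the Gaussian $R$ and Student $W$ fitted by DG, and their design of $30\times92\times20=55{,}200$ observations. With $p=10^{-6}$, the two datasets are identical with probability above $0.94$, although one model is AI in time and the other is AD.

| Weight of the AI model | Weight of the AD model | $p^{1-a}$, rounded down |
|---|---|---|
| 0.51 | 0.49 | 0.58 |
| 0.52 | 0.48 | 0.34 |
| 0.55 | 0.45 | 0.081 |
| 0.577 | 0.423 | 0.025 |

DG report $\hat\delta=0.577$, with 90% interval $(0.519,0.634)$. Near the lower end of that interval, the AD competitor retains a third of the Student factor's minimal tail dependence. At the point estimate, the guarantee is much weaker. This does not contradict their interval, since $R_+$ and $W_-$ are not restricted to the fitted family.

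## 5. Conclusions

Without parametric assumptions, the temporal class in Model 1 can be resolved only at a logarithmic rate in the worst case, even when the temporal curves of both factors are correctly specified. Faster inference needs other information, such as a known spatial curve or restrictions on the joint tails away from the diagonal.

We have not determined the optimal dependence on $T$ in Corollary 3. The optimal rate for time-reversible factors, which our main construction does not cover, also remains open.

## Appendix A. Proof of the lower bound (Theorem 1)

Throughout the appendices, $A=\log R$, $B=\log W$, $E$ is a standard exponential variable, and $\mathsf d_x$ is the point mass at $x$. For $0<\alpha<1$, let $\nu_\alpha=\alpha\mathsf d_0+(1-\alpha)\mathrm{Exp}(1)$. Its Laplace transform is $(1+\alpha z)/(1+z)$. This gives the decomposition used by Gaver and Lewis (1980):

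$$V+\alpha E\overset d=E\qquad\text{for }V\sim\nu_\alpha\text{ independent of }E.\tag{A.1}$$

In this appendix, $C$ denotes constants that do not depend on $m$, $\varepsilon$, the weights, or the small constants $c_0\le1/4$ and $\theta$ chosen below. Set

$$a=\frac{1/2-\varepsilon}{1/2+\varepsilon},\qquad\tau=\frac{c_0}m,\qquad L=\frac\tau{1-a},\qquad c=\frac{c_0}8,\qquad\kappa=\frac\theta{4e}.$$

Then $1-a\le4\varepsilon\le\tau\le1/4$.

Let $b=1/40$ and $\nu=\nu_b$. Let $\lambda$ be the law of $bE$, and let $j$ be the law of $V/a$ with $V\sim\nu_a$. Multiplying Laplace transforms shows that:

- $\nu*\lambda$ is the law of $E$;
- $j*\nu*\lambda$ is the law of $E/a$;
- $j*\nu$ has an atom at zero and density $a(1-ab)e^{-ax}$ on $(0,\infty)$.

A function or measure on $\mathbb R^2$ is *antisymmetric* if it changes sign when the coordinates are exchanged. An antisymmetric measure gives mass zero to $(x,\infty)^2$, and remains antisymmetric after convolution with a symmetric measure.

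### Step 1: From bivariate laws to stationary series

Given weights $v_k\ge0$ with sum one, attach to each edge $\{t,t+k\}$ an independent Poisson count with mean $v_k/4$. Keep the edge if its count is one, all other edges meeting it have count zero, and an independent coin with success probability $e^{-v_k/4}$ succeeds. The kept edges form a stationary partial matching of $\mathbb Z$. The edges containing $t$ or $t+k$ have total mean $1-v_k/4$, so $\{t,t+k\}$ is kept with probability $v_k/(4e)$.

Let $\mu$ be a bivariate law with both margins equal to $\mu_0$. Independently give each matched pair, in time order, the law $\mu$, and each unmatched point the law $\mu_0$. We call the result a *pair process*. It is a stationary function of an i.i.d. sequence, and its law at lag $k$ is

$$\mu_0^{\otimes2}+\frac{v_k}{4e}\,(\mu-\mu_0^{\otimes2}).\tag{A.2}$$

Consider the antisymmetric measure with zero margins

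$$\Omega=\mathsf d_{(0,1)}+\mathsf d_{(1,2)}+\mathsf d_{(2,0)}-\mathsf d_{(1,0)}-\mathsf d_{(2,1)}-\mathsf d_{(0,2)},$$

and put $\gamma=e^{-3/b}/3$. The translate of $\lambda^{\otimes2}$ by $y\in[0,\infty)^2$ is at most $e^{(y_1+y_2)/b}\lambda^{\otimes2}$. Hence $\lambda^{\otimes2}*(\mathsf d_0+\gamma\Omega)$ is a probability law with margins $\lambda$.

Let $Z^\circ$ be its pair process, with $v_k=1/m$ for $k\le m$. The law of $Z^\circ$ at lag $k$ is

$$\lambda^{\otimes2}*(\mathsf d_0+\gamma_k\Omega),\qquad\gamma_k=\frac{\gamma}{4em}\mathbb 1(k\le m).\tag{A.3}$$

### Step 2: Perturbations with zero margins

Suppose that $F\in C^4(\mathbb R^2)$ vanishes outside $[1/2,\infty)^2$, and that its derivatives of orders $0$ to $4$ are $O(e^{-\max(x_1,x_2)/2})$. Let $[F]$ be the signed measure with density $\partial_1\partial_2F$. It gives mass $F(x_1,x_2)$ to $(x_1,\infty)\times(x_2,\infty)$. Put

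$$\mathcal D=(1+b\partial_1)(1+b\partial_2)\,\partial_1\partial_2.$$

The measure $\mathcal DF\,dx$ has zero margins. By integration by parts, convolution with $\lambda$ inverts $1+b\partial$. Therefore

$$\lambda^{\otimes2}*(\mathcal DF\,dx)=[F].\tag{A.4}$$

We use two families of such functions. The symmetric ones are

$$K_f(x_1,x_2)=\psi(x_1)\psi(x_2)f(S),\qquad S=\log\frac{e^{x_1}+e^{x_2}}2.$$

We write $K_0$ when $f(x)=e^{-x}$. We also use $K_g$, where

$$g(x)=\psi(x-L)\,(e^{-ax}-e^{-x}).$$

For the antisymmetric ones, let $\mathcal B$ be the Banach space of functions $r\in C^4(\mathbb R)$ that vanish on $(-\infty,3]$ and have finite norm

$$\|r\|=\max_{0\le i\le4}\ \sup_x e^x|r^{(i)}(x)|.$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[3/2,5/2]$, with $\varphi(2)=1$. For $r\in\mathcal B$, set

$$F_r(x_1,x_2)=r(x_2)\varphi(x_2-x_1)-r(x_1)\varphi(x_1-x_2).$$

### Step 3: Choice of the asymmetry

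Define

$$\mathcal Tr(x)=\tfrac12(\Omega*j^{\otimes2}*F_r)(x,x),\qquad\Delta(x)=\psi(ax)^2e^{-ax}-(j^{\otimes2}*K_0+K_g)(x,x).$$

We claim that, for $c_0$ small enough, there is $r\in\mathcal B$ with

$$2\gamma_1\mathcal Tr=\theta\Delta,\qquad\|r\|\le Cc_0\theta.\tag{A.5}$$

For $y_1,y_2\ge0$,

$$F_r(x-y_1,x-y_2)=r(x-y_2)\varphi(y_1-y_2)-r(x-y_1)\varphi(y_2-y_1),$$

$$K_0(x-y_1,x-y_2)=\psi(x-y_1)\psi(x-y_2)\,\frac{2e^{-x}}{e^{-y_1}+e^{-y_2}}.$$

As functions of $x$, these belong to $\mathcal B$. Their norms are at most $e^{\min(y_1,y_2)}\|r\|$ and $Ce^{\min(y_1,y_2)}$, respectively. The first identity also gives $(\Omega*F_r)(x,x)=2r(x)$, because only the atoms $(2,0)$ and $(0,2)$ contribute.

The law $j^{\otimes2}$ has mass $a^2$ at the origin. Since $a\ge3/4$,

$$\int_{y\ne0}e^{\min(y_1,y_2)}\,j^{\otimes2}(dy)=2a(1-a)+(1-a)^2\frac{2a}{2a-1}\le3(1-a).$$

Differentiating under the integral, we find that $\mathcal T$ maps $\mathcal B$ to itself and that

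$$\|\mathcal T-\mathrm{Id}\|\le C(1-a),\qquad\big\|x\mapsto(K_0-j^{\otimes2}*K_0)(x,x)\big\|\le C(1-a).\tag{A.6}$$

For small $c_0$, the Neumann series gives $\|\mathcal T^{-1}\|\le2$.

Next put $h(x)=e^{(1-a)x}-1$. Since $(1-a)(L+4)\le5\tau$, the function $h$ and its first four derivatives are at most $C\tau$ on $[0,L+4]$. We have

$$\Delta(x)=\{\psi(ax)^2-\psi(x)^2\}e^{-ax}+\psi(x)^2\{1-\psi(x-L)\}e^{-x}h(x)+(K_0-j^{\otimes2}*K_0)(x,x).$$

The first term is supported in $[3,16/3]$ and has norm at most $C(1-a)$. The second is supported in $[3,L+4]$ and has norm at most $C\tau$. The third is bounded in (A.6).

Thus $\|\Delta\|\le C\tau$. Since $\tau/\gamma_1\le Cc_0$, the function $r=\theta\,\mathcal T^{-1}\Delta/(2\gamma_1)$ satisfies (A.5).

### Step 4: Positivity

With this $r$, define

$$\mu_+=\nu^{\otimes2}+\mathcal D(\theta K_0+F_r)\,dx,\qquad\mu_-=j^{\otimes2}*\mu_++\theta\,\mathcal DK_g\,dx.$$

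Their margins are $\nu$ and $j*\nu$, respectively. We show that both measures are nonnegative. Put

$$Q=(4,\infty)^2,\qquad q=\frac{e^{x_1+x_2}}{(e^{x_1}+e^{x_2})^2},\qquad M_f=\max_{0\le i\le4}|f^{(i)}|.$$

**Lemma.** *Everywhere, $|\mathcal DK_f|\le CM_f(S)$. If $M_f\le2f$ and $f''-f'\ge f$, then $\mathcal DK_f\ge f(S)q/2$ on $Q$.*

*Proof.* The first claim holds because $\psi$, and the derivatives of $\psi$ and $S$ of orders $1$ to $4$, are bounded.

On $Q$ we have $K_f=f(S)$. Direct differentiation gives

$$\partial_1S+\partial_2S=1,\qquad\partial_1S\,\partial_2S=-\partial_1\partial_2S=q\le\tfrac14,\qquad|\partial_iq|\le q,\qquad|\partial_1\partial_2q|=q|6q-1|\le q.$$

Hence $H:=\partial_1\partial_2f(S)=(f''-f')(S)\,q$ satisfies $|\partial_iH|\le4M_f(S)q$ and $|\partial_1\partial_2H|\le5M_f(S)q$. It follows that

$$|\mathcal DK_f-H|\le(8b+5b^2)M_f(S)q\le M_f(S)q/4.$$

This proves the second claim. ∎

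In particular, $\mathcal DK_0\ge e^{-S}q/2$ on $Q$. The function $F_r$ is supported where $|x_1-x_2|\le5/2$, and there $q$ is bounded below. Thus $|\mathcal DF_r|\le C\|r\|e^{-S}q$. By (A.5), we can take $c_0$ so small, independently of $\theta$, that

$$|\mathcal DF_r|\le\theta e^{-S}q/4.$$

On $(0,\infty)^2\setminus Q$ we have $S\ge x_1+x_2-5$, and so $|\mathcal D(\theta K_0+F_r)|\le C\theta e^{-x_1-x_2}$. For small $\theta$, this is at most half the density $(1-b)^2e^{-x_1-x_2}$ of $\nu^{\otimes2}$. Therefore

$$\mu_+\ge\tfrac12\nu^{\otimes2}+\tfrac\theta2\,\mathbb 1_Q\,\mathcal DK_0\,dx\ge0.$$

Convolving with $j^{\otimes2}$, whose atom at the origin is at least $1/2$, gives

$$\mu_-\ge\tfrac12(j*\nu)^{\otimes2}+\theta\left(\tfrac14\mathbb 1_Q\,\mathcal DK_0+\mathcal DK_g\right)dx.$$

On $(0,\infty)^2\setminus Q$, the Lemma gives $|\mathcal DK_g|\le Ce^{-a(x_1+x_2)}$. The first term therefore dominates there when $\theta$ is small.

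On $Q$, the bracket equals $\mathcal DK_f$ with

$$f(x)=e^{-x}z(x),\qquad z(x)=\tfrac14+\psi(x-L)h(x).$$

We have $|z^{(i)}|\le C\tau z$ for $1\le i\le4$. For $x\le L+4$, this follows from $z\ge1/4$ and the bounds on $h$. For $x\ge L+4$, it follows from $z=e^{(1-a)x}-3/4\ge e^{(1-a)x}/4$.

Hence $|f^{(i)}-(-1)^if|\le C\tau f$ for $i\le4$, and the Lemma applies when $c_0$ is small. This proves $\mu_-\ge0$.

### Step 5: The coupling

The function $K_g$ vanishes unless $\max(x_1,x_2)\ge L$, and $|\mathcal DK_g|\le Ce^{-a\max(x_1,x_2)}$. For small $\theta$, the total variation distance between $\mu_-$ and $j^{\otimes2}*\mu_+$ is therefore at most

$$C\theta\int_L^\infty xe^{-3x/4}\,dx\le e^{-L/2}\le e^{-c/(m\varepsilon)}.\tag{A.7}$$

A maximal coupling provides a Markov kernel that takes $j^{\otimes2}*\mu_+$ to $\mu_-$ and changes its input with at most this probability.

Take the following mutually independent series:

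- i.i.d. series $J$, $V$ and $Z$, with margins $j$, $\nu$ and $\lambda$;
- the series $Z^\circ$ of Step 1;
- the pair process $D$ of $\mu_+$, with weights $w_k$.

Obtain $D'$ from $J+D$ by applying the kernel independently to each matched pair of $D$. Then $D'$ is a pair process of $\mu_-$. Define

$$A_+=a(J+V+Z^\circ),\qquad B_+=Z+D,\qquad A_-=V+Z,\qquad B_-=a(Z^\circ+D').$$

All four series have standard exponential margins and are stationary functions of i.i.d. sequences. Moreover, $A_+$ is independent of $B_+$, and $A_-$ is independent of $B_-$. With $R_\pm=e^{A_\pm}$ and $W_\pm=e^{B_\pm}$,

$$\frac{\log X_+-\log X_-}{1/2-\varepsilon}=\Big(\frac{A_+}a+B_+\Big)-\Big(A_-+\frac{B_-}a\Big)=J+D-D'.$$

Claim 4 now follows from (A.7).

### Step 6: The curves

The series $A_-$ is i.i.d. By (A.3), each bivariate law of $A_+$ differs from the product law by an antisymmetric measure. This proves claim 1.

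Put $\pi_k=w_k/(4e)$ and let $x\ge0$. By (A.2) and (A.4), the law of $B_+$ at lag $k$ is $(\nu*\lambda)^{\otimes2}+\pi_k[\theta K_0+F_r]$. Its mass on $(x,\infty)^2$ is

$$e^{-2x}+\kappa w_k\psi(x)^2e^{-x},$$

which gives the curve $\chi^*_k$.

By (A.2)–(A.4), the law of $B_-/a$ at lag $k$ is

$$(\mathsf d_0+\gamma_k\Omega)*\Big\{(j*\nu*\lambda)^{\otimes2}+\pi_k\,j^{\otimes2}*[\theta K_0+F_r]+\pi_k\theta[K_g]\Big\}.$$

Only the symmetric terms contribute to its mass on $(x,\infty)^2$. They include the convolution of the two antisymmetric terms, so the mass is

$$e^{-2ax}+\kappa w_k\psi(ax)^2e^{-ax}+\pi_k\{2\gamma_k\mathcal Tr(x)-\theta\Delta(x)\}.$$

For $k\le m$, the last term is zero by (A.5). For $k>m$, it is $O(e^{-x})=o(e^{-ax})$. This proves claim 2.

Finally, take $W_\pm$ constant in space. Alternatively, give each cell of an independent Poisson–Voronoi tessellation its own copy of $D$ and of the kernel randomness, keeping $J,V,Z,Z^\circ$ common to all cells. Stationarity, the independence of the factors and the joint law at each site are unchanged. Any two sites share a cell with positive probability, and their series then coincide. Hence all pairs of $W_\pm$ are AD, which completes claim 3. ∎

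## Appendix B. Other proofs for pairs in time

Subscripts $1,2$ denote the two members of a pair. Superscripts $\wedge$ and $\vee$ denote their minimum and maximum.

### Proof of Theorem 2

**Case 1: $\delta\ge1/2$.** Work with $Y_i=A_i+aB_i$, where $a=(1-\delta)/\delta$. Put $\zeta=1/a-1\in[0,\infty]$ and $\zeta'=\min(\zeta,\rho)$. By (3),

$$\mathbb Ee^{(1+\rho)A^\wedge}\le M:=1+(1+\rho)M_0/\rho.$$

We have $Y^\wedge\le A^\wedge+aB^\vee$, and $\mathbb P(aB^\vee>y)\le2e^{-(1+\zeta')y}$ for all real $y$. Thus $\mathbb P(Y^\wedge>x)\le2Me^{-(1+\zeta')x}$. On the other hand,

$$\mathbb P(Y_1>x)=e^{-x}\Big(1+\int_0^xe^{-\zeta y}dy\Big)\ge e^{-x}\max(1,xe^{-\zeta x}).$$

The ratio of these probabilities is at most $2M/x$ if $\zeta\le\rho$, and at most $2M/(\rho x)$ otherwise. The $u$-quantile of $Y_1$ is at least $-\log(1-u)$. With $C_1=2M\max(1,1/\rho)$, we obtain

$$\chi_X(1;u)\le\frac{C_1}{-\log(1-u)}.$$

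**Case 2: $\delta\le1/2-\varepsilon$.** Work with $Y_i=\alpha A_i+B_i$, where $\alpha=\delta/(1-\delta)$. Then $\mathbb P(Y^\wedge>x)\ge\kappa_0e^{-x}$, while $\mathbb P(Y_1>x)\le e^{-x}\,\mathbb Ee^{\alpha A_1}=e^{-x}/(1-\alpha)$. Hence

$$\chi_X(1;u)\ge\kappa_0(1-\alpha)\ge2\kappa_0\varepsilon.$$

**The test.** Use the first two days at one station. Put $h=\lceil\sqrt N\rceil$ and $v=h/N$. Let $\hat H$ count the years that rank among the $h$ largest on both days, so that $\hat H/h$ estimates $\chi_X(1;1-v)$. Declare AD if

$$\hat H>10C_1h/\log N.$$

Let $H(v)$ be the binomial count of years in which both days exceed the true $(1-v)$-quantile. Chebyshev's inequality for the marginal counts gives $H(v/2)\le\hat H\le H(2v)$ with probability at least $1-8/h$.

In Case 1, $\mathbb EH(2v)\le5C_1h/\log N$ for large $N$. In Case 2, with $C_0=20C_1/\kappa_0$, we have $\mathbb EH(v/2)\ge\kappa_0\varepsilon h\ge20C_1h/\log N$. A second use of Chebyshev's inequality bounds both error probabilities by $O(\log N/\sqrt N)$, uniformly over the class. ∎

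### Proof of Proposition 5

Joint exceedances of products can arise from different factors being large in different coordinates; see Janssen and Drees (2016) for independent scalar factors. We optimize this effect over the dependence within each factor.

Write $\alpha=\eta_R$, $\beta=\eta_W$ and $Y_i=A_i+aB_i$. Note that $-\log\mathbb P(Y_1>x)\sim x$. The variable $Y^\wedge$ is at most both $A^\wedge+aB^\vee$ and $A^\vee+aB^\wedge$. Hence, for $\omega\in[0,1]$,

$$Y^\wedge\le\{\omega A^\wedge+(1-\omega)A^\vee\}+a\{\omega B^\vee+(1-\omega)B^\wedge\}.$$

The variables $A^\wedge,B^\wedge,A^\vee,B^\vee$ have finite exponential moments of all orders below $1/\alpha,1/\beta,1,1$, respectively. Apply Hölder's inequality within each brace, independence between the braces, and Markov's inequality. This gives

$$\eta_X\le\max\big[\omega\alpha+1-\omega,\ a\{\omega+(1-\omega)\beta\}\big].$$

If $a\le\alpha$, take $\omega=1$. Otherwise take $\omega=(1-a\beta)/\{1-\alpha+a(1-\beta)\}\in(0,1)$, which makes the two terms equal and smaller than one. This proves (4).

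For sharpness we use a result of Fredricks and Nelsen (1997). If $d:[0,1]\to[0,1]$ is nondecreasing and 2-Lipschitz, with $d(v)\le v$ and $d(1)=1$, then $\min\{v_1,v_2,(d(v_1)+d(v_2))/2\}$ is a copula with diagonal $d$.

Take these as the survival copulas of $A$ and $B$, with $d(v)=v^{1/\alpha}$ and $d(v)=v^{1/\beta}$. Then, for $y,z\ge0$,

$$\mathbb P(A_1>y,\ A_2>\alpha y)\ge e^{-y}/2,\qquad\mathbb P(B_1>\beta z,\ B_2>z)\ge e^{-z}/2.$$

Setting $y=a(1-\beta)x$ and $z=(1-\alpha)x$ gives

$$\mathbb P\{Y^\wedge>a(1-\alpha\beta)x\}\ge\tfrac14e^{-\{1-\alpha+a(1-\beta)\}x}.$$

Together with $Y^\wedge\ge A^\wedge$, this shows that the bound is attained.

Now form independent pair processes from these two laws, with positive weights. By (A.2), the lower bounds hold at every lag up to positive constants. The coefficients of the factors remain $\alpha$ and $\beta$, because both are at least $1/2$. ∎

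### Proof of Proposition 6

Let $V(t)$, $t\in\mathbb Z$, and $V^*$ be i.i.d. with law $\nu_a$, independent of $(R,W)$. With $\ell=-\log p$, define

$$A_+=V+aA,\qquad B_-=aB+V\,\mathbb 1(B\le\ell)+V^*\,\mathbb 1(B>\ell).$$

Both have standard exponential margins by (A.1), and the required independence is immediate. On the event $\{B\le\ell\}$ we have $A_++aB=aA+B_-$. This gives the coupling bound.

Fix a pair and let $\kappa_1=\inf_u\chi_W(u)$, so that $\mathbb P(B^\wedge>y)\ge\kappa_1\mathbb P(E>y)$ for all $y$. We have $B_-^\wedge\ge aB^\wedge+V^*\mathbb 1(B^\wedge>\ell)$, and the right side increases with $B^\wedge$. Therefore

$$\mathbb P(B_-^\wedge>x)\ge\kappa_1\,\mathbb P\{aE+V^*\mathbb 1(E>\ell)>x\}.$$

For $0\le x\le a\ell$, the last probability is $e^{-x/a}\ge p^{1-a}e^{-x}$. For $x>a\ell$, lack of memory and (A.1) show that it equals $e^{-\ell}e^{-(x-a\ell)}=p^{1-a}e^{-x}$.

Finally, by (A.1) we may assume $V(t)\le E(t)$ for an i.i.d. exponential series independent of $A$. Then $A_+\le E+A$. Proposition 5 with $\delta=1/2$ and coefficients $1/2$ and $\eta_R$ gives the bound on $\eta_{R_+}$. ∎

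## Appendix C. Proof for pairs in space (Proposition 4)

Let $d(y)=1-\chi_W(1-e^{-y})$, a continuous function with values in $[0,1]$. Let $x=x_u(\delta)$ be the $u$-quantile of $\log X$, and put $a=(1-\delta)/\delta$. The minimum of $\log X$ over the two sites is $\delta A+(1-\delta)B^\wedge$. Conditioning on $A$ gives

$$(1-u)\{1-\chi_X(u)\}=a\,e^{-x/\delta}\int_0^{x/(1-\delta)}e^{-(1-a)y}\,d(y)\,dy.$$

This is a known, continuously differentiable function of $\delta\in(0,1)$. Since $x_u(\delta)=x_u(1-\delta)$, we have $x_u'(1/2)=0$. With $\ell=2x_u(1/2)$, the derivative of the right side at $\delta=1/2$ is

$$2e^{-\ell}\Big\{\ell\,d(\ell)-\int_0^\ell(2-\ell+2y)\,d(y)\,dy\Big\}.$$

Suppose that this vanishes for every $\ell>0$. Then $d$ is differentiable on $(0,\infty)$, and $I(\ell)=\int_0^\ell d(y)\,dy$ solves

$$\ell I''-(1+\ell)I'+I=0.$$

Thus $I=c_1e^\ell+c_2(1+\ell)$. The bounds $0\le I\le\ell$ force $c_1=c_2=0$, so $\chi_W\equiv1$, contrary to assumption. The derivative is therefore nonzero for some $u$, and by continuity it is bounded away from zero near $\delta=1/2$.

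Use one day per year to compute the rank estimate of $\chi_X(u)$. Replacing true quantiles by empirical ones changes the joint exceedance count by at most the sum of the changes in the two marginal counts. The estimation error is thus $O_{\mathbb P}(N^{-1/2})$, uniformly over all copulas. Comparing the estimate with the known value at $\delta=1/2$ gives the required test. ∎
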